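# Nearly Infallible Classification from Low-Order Calibration

Claude

*Autonomous unpublished manuscript*

## Abstract

The primal dual algorithm for nearly infallible classification is known to be optimal when the predicted class probabilities have a density and are jointly calibrated. We drop the density and assume only that any $k$ node probabilities are calibrated together. We give a randomized primal dual algorithm whose infallibility is continuous in the multiplier for every distribution. It meets the error constraint with no slack. On any tree it gives up at most $\pi^2r_{\max}/(k+1)^2$ of the reward that joint calibration would give, where $r_{\max}$ is the largest reward. This bound does not depend on the number of categories, the depth or the error tolerance, and its order cannot be improved. On balanced binary trees with $K$ leaves and information gain, the least $k$ that guarantees no loss at all is $\Theta(\log^2K)$.

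## 1. Introduction

We study nearly infallible classification, as posed in [1]. Given a hierarchy over $K$ categories, a classifier labels each image with a node. It should collect as much reward as possible, for example information gain, while erring with probability at most $\epsilon$.

The algorithm of [1], also published as DARTS [2], adds a multiplier $\lambda$ to all rewards, predicts the node of largest expected reward, and searches for $\lambda$. The main theorem [1, Theorem 4.7 and Sec. 4.6] shows that the infallibility is continuous in $\lambda$, and hence that the algorithm is optimal. It needs the vector of predicted probabilities to have a density and to be calibrated *as a vector*.

Randomization is known to remove the first hypothesis [3]. The second is more serious. It conditions on $K-1$ numbers at once, and merely testing it takes exponentially many samples in $K$ [4]. The calibration methods suggested in [1] treat one score at a time. This leads to our question: *how much of the guarantee survives if only a few probabilities at a time are known to be calibrated?*

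For the existing algorithm, even the error guarantee is lost. Its choice of node depends on all the probabilities together, and errors can concentrate on the chosen node in a way that no $k$ of them reveal.

Our main idea is to replace the maximum by a random choice whose probabilities are sums of terms involving at most $k$ nodes each. Such a rule performs exactly as the classifier predicts. The hierarchy supplies many nearly optimal candidates among the ancestors of the best node, and a polynomial weighting of their ranks finds one at a loss of order $1/k^2$.

We make the following contributions:

- We give a family of rules whose infallibility is Lipschitz in $\lambda$ with no assumption on the distribution (Theorem 4.4).
- Under $k$-wise calibration, our algorithm has error at most $\epsilon$ and loses $O(w\,r_{\max}/k^2)$ reward. Here $w$ is the width of the hierarchy, which is 1 for trees (Theorem 4.6). We prove a matching lower bound for all classifiers (Theorem 5.4).
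- For information gain on the complete $b$-ary tree of height $h$, the order of calibration that guarantees zero loss is $\Theta(bh^2)$ (Theorems 4.7 and 5.6). For $10{,}000$ categories with $b=10$, order $160$ suffices in place of $9{,}999$.
- The change of algorithm is necessary. For every $k$, optimizing against the predicted probabilities can give error $\sqrt\epsilon/8$ (Theorem 5.5).

## 2. Related Work

**Classification using hierarchy.** The closest work is [1, 2], whose Lagrangian framework, going back to Everett [5], we retain. Hierarchical selective classification [6] meets an accuracy target by tuning a threshold on labeled data. We differ in guaranteeing the reward as well, without joint calibration.

**Constrained classification.** Chzhen, Hebiri and Taturyan [3] treat general linear constraints without continuity assumptions, using a generalized Neyman–Pearson lemma and softmax smoothing. Their guarantees depend on how well the true conditional losses and constraints are estimated. We do not assume that the classifier approximates the true posterior.

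**Relaxations of calibration.** One-versus-all calibration [7], applied to every node, is the case $k=1$ of our hypothesis. Low-degree multicalibration [8] is an earlier graded relaxation, indexed by polynomial degree rather than by the number of coordinates.

**Calibration for decisions.** Decision calibration [9], utility calibration [10] and its hierarchical version [11] require unbiasedness on events defined by downstream decisions or utilities. These events generally involve all coordinates. Our hypothesis mentions neither rewards nor decisions, and by Theorem 5.5 it does not make the optimal decision unbiased. Kiyani et al. [12] characterize minimax decisions under partial calibration, and we share their worst-case viewpoint. To our knowledge, the reward that low-order calibration can guarantee on a hierarchy had not been determined.

**Polynomial methods.** The polynomial of Lemma 4.2 is classical [13], and gives a similar quadratic rate in polynomial optimization [14]. Our lower bounds use Minsky–Papert symmetrization and the dual form of the Nisan–Szegedy bound for OR [15]; see also approximate inclusion–exclusion [16]. Our contribution is the reduction from hierarchical decisions to these tools, in both directions.

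## 3. Problem setup

The hierarchy is a finite directed acyclic graph with nodes $V$, root $\hat v$ and leaves $\mathcal Y$, where $|\mathcal Y|=K\ge2$. The set $\pi(y)$ consists of $y$ and its ancestors. The *width* $w$ is the largest number of pairwise incomparable nodes in any $\pi(y)$. A correct prediction of $v$ earns $r_v\ge0$, and $r_{\max}=\max_vr_v>0$. Information gain is $r_v=\log_2(K/K_v)$, where $K_v$ counts the leaves under $v$.

Let $\Delta$ be the set of probability vectors on $\mathcal Y$. For any vector $q$ on $\mathcal Y$, write $q_v=\sum_{y:\,v\in\pi(y)}q_y$. Let $(X,Y)$ be a labeled example, $g$ a pre-trained classifier with values in $\Delta$, and $G=g(X)$. A *rule* $f$ predicts $v$ with probability $f_v(G)$. Its reward and infallibility are

$$R(f)=\mathbb E\sum_vf_v(G)\,r_v\,[v\in\pi(Y)],\qquad \Phi(f)=\mathbb E\sum_vf_v(G)\,[v\in\pi(Y)].$$

**OP1. Nearly infallible classification.** For $\epsilon\in(0,1)$,

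$$\underset{f}{\text{maximize}}\ \ R(f)\qquad\text{subject to}\ \ \Phi(f)\ge1-\epsilon .$$

Replacing $[v\in\pi(Y)]$ by $G_v$ gives the *nominal* quantities $\hat R(f)$ and $\hat\Phi(f)$, which depend only on the law of $G$.

**OP2. The nominal problem.**

$$R^*=\sup\{\hat R(f):\hat\Phi(f)\ge1-\epsilon\}.$$

We call $g$ **$k$-wise calibrated** if, for all $A\subseteq V$ with $|A|\le k$ and all $v\in A$,

$$\Pr\big(v\in\pi(Y)\mid (G_u)_{u\in A}\big)=G_v\quad\text{almost surely}.$$

The hypothesis of [1] is $\Pr(Y=y\mid G)=G_y$ for all $y$, which is $k$-wise calibration for every $k$. Under it OP1 and OP2 coincide, so $R^*$ is the optimal value obtained in [1].

The value $R^*$ is also a ceiling on what $k$-wise calibration can guarantee. Drawing $Y$ from $G$ gives a $k$-wise calibrated law with the same distribution of $G$, and under it no feasible rule earns more than $R^*$. We therefore use $R^*$ as the benchmark. A rule tailored to a particular miscalibrated law may earn more, and we do not claim to match such rules.

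## 4. Theoretical Analysis

### 4.1. Unconstrained case

We first fix $q\in\Delta$ and choose a node whose *score* $s_v=r_vq_v$ is close to $s^*=\max_vs_v$.

For $v\ne\hat v$, let $\ell_v$ be the largest reward of a strict ancestor of $v$, and set

$$d_v=\max(r_v-\ell_v,0),\qquad W=\max_{y}\sum_{v\in\pi(y)\setminus\{\hat v\}}d_v .$$

The intervals $(\ell_v,r_v]\subseteq(0,r_{\max}]$ of comparable nodes are disjoint, so $W\le w\,r_{\max}$. If $W=0$, no node has a larger reward than the root, and always predicting the root is optimal. We assume $W>0$.

Give each $v\neq\hat v$ a possibly empty interval of scores, and define a rank function:

$$J_v=\{t:\ \max(s_{\hat v},\ell_vq_v)<t\le s_v\},\qquad T(t)=\frac1W\sum_{v\ne\hat v}\big|J_v\cap(t,\infty)\big|. \tag{1}$$

Here $|\cdot|$ is length. We have $0\le T\le1$, because

$$\sum_{v\ne\hat v}|J_v|\le\sum_{v\ne\hat v}d_vq_v=\sum_yq_y\sum_{v\in\pi(y)\setminus\{\hat v\}}d_v\le W. \tag{2}$$

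Let $P$ be a polynomial that is a probability density on $[0,1]$. Our rule is

$$f_v(q)=\frac1W\int_{J_v}P(T(t))\,dt\quad(v\ne\hat v),\qquad f_{\hat v}(q)=\int_{T(s_{\hat v})}^1P(x)\,dx. \tag{3}$$

**Lemma 4.1.** *For every $q\in\Delta$, $f(q)$ is a probability distribution on $V$, and*

$$\sum_vf_v(q)\,s_v\ \ge\ s^*-W\int_0^1xP(x)\,dx .$$

*Proof.* Write $T_0=T(s_{\hat v})$. The function $T$ is continuous and piecewise linear, with $T'(t)=-\#\{v:t\in J_v\}/W$ almost everywhere and $T(s^*)=0$. So for every continuous $F$,

$$\frac1W\sum_{v\ne\hat v}\int_{J_v}F(T(t))\,dt=\int_0^{T_0}F(x)\,dx. \tag{4}$$

Taking $F=P$ proves the first claim.

Next we show that the intervals $J_v$ cover $(s_{\hat v},s^*]$. Given $t$ in this range, choose a node $v$ with $s_v\ge t$ whose strict ancestors all have score below $t$. It is not the root. Let $u$ be a strict ancestor with $r_u=\ell_v$. Since $q_u\ge q_v$, we get $\ell_vq_v\le s_u<t$, so $t\in J_v$. It follows that

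$$s^*-t\le W\,T(t)\qquad\text{for } s_{\hat v}\le t\le s^*.$$

For $t\in J_v$ this gives $s^*-s_v\le WT(t)$. By (4) with $F(x)=xP(x)$,

$$\sum_{v\ne\hat v}f_v(q)(s^*-s_v)\le W\int_0^{T_0}xP(x)\,dx .$$

The root contributes $f_{\hat v}(q)(s^*-s_{\hat v})\le WT_0\int_{T_0}^1P\le W\int_{T_0}^1xP(x)\,dx$. Adding the two bounds finishes the proof. □

We will be allowed polynomials of degree $k-1$. The choice $P(x)=k(1-x)^{k-1}$ amounts to keeping the best of $k$ random candidates, and has mean $1/(k+1)$. A classical choice is quadratically better.

**Lemma 4.2.** *Let $x_k$ be the smallest zero of the Legendre polynomial of degree $\lceil k/2\rceil$, shifted to $[0,1]$. There is a polynomial density $P$ on $[0,1]$ of degree at most $k-1$ with mean $x_k$. Moreover, $x_k\le\pi^2/(k+1)^2$.*

*Proof.* Let $L$ be that Legendre polynomial and $n=\lceil k/2\rceil$. Take $P$ proportional to $(L(x)/(x-x_k))^2$, which has degree $2n-2\le k-1$. Since $L$ is orthogonal to $L(x)/(x-x_k)$, we have $\int_0^1(x-x_k)P(x)\,dx=0$.

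By Bruns' inequality [13, Theorem 6.21.2], the largest zero $\cos\vartheta$ of the degree $n$ Legendre polynomial on $[-1,1]$ satisfies $0<\vartheta<2\pi/(2n+1)$. By symmetry of the zeros, $x_k=\sin^2(\vartheta/2)\le\pi^2/(2n+1)^2$. □

We use this $P$ from now on. For example, $x_1=0.5$, $x_3\approx0.21$ and $x_9\approx0.047$.

### 4.2. The constrained case

For $\lambda\ge0$, let $f^\lambda$ be the rule (3) for the rewards $r_v+\lambda$. Scores now mean $(r_v+\lambda)q_v$, and $s^*_\lambda(q)$ is the largest score. Every rule satisfies $\hat R+\lambda\hat\Phi\le\mathbb E\,s^*_\lambda(G)$, which gives the weak duality bound

$$R^*\le\mathbb E\,s^*_\lambda(G)-\lambda(1-\epsilon). \tag{5}$$

Shifting the rewards changes neither $d_v$ nor $W$. This is why our loss does not grow as $\epsilon$ shrinks and $\lambda$ becomes large.

**Lemma 4.3.** *For all $\lambda\ge0$,*

$$\hat R(f^\lambda)\ge R^*-Wx_k-\lambda\big(\hat\Phi(f^\lambda)-1+\epsilon\big).$$

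*For $\bar\lambda=r_{\max}/\epsilon$ we have $\hat\Phi(f^{\bar\lambda})\ge1-\epsilon$.*

*Proof.* Lemmas 4.1 and 4.2 give $\hat R(f^\lambda)+\lambda\hat\Phi(f^\lambda)\ge\mathbb E\,s^*_\lambda(G)-Wx_k$. Now apply (5).

A non-root node $v$ is predicted only if $J_v\neq\emptyset$, which requires $(r_v+\lambda)q_v>\lambda$. At $\bar\lambda$ this forces $q_v>1/(1+\epsilon)>1-\epsilon$. □

Two questions remain. Can we make the infallibility equal to $1-\epsilon$? And do the nominal quantities equal the true ones?

### 4.3. Continuity without conditions

For the deterministic maximizer, continuity can fail without a density [1, Sec. 4.4]. For $f^\lambda$ it always holds.

**Theorem 4.4.** *For every joint law of $(G,Y)$, the map $\lambda\mapsto\Phi(f^\lambda)$ is Lipschitz on $[0,\infty)$ with constant*

$$C=2|V|\,(\|P\|_\infty+\|P'\|_\infty)/W,$$

*where the norms are taken on $[0,1]$.*

*Proof.* Fix $q$ and change $\lambda$ by $\tau>0$. Each endpoint in (1) moves by at most $\tau$, so the old and new $J_v$ differ on a set of length at most $2\tau$. Hence $T$ changes uniformly by at most $2|V|\tau/W$. For $v\ne\hat v$, the change in $f^\lambda_v(q)$ is therefore at most

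$$\frac{2\tau}W\|P\|_\infty+\frac{|J_v|}W\,\|P'\|_\infty\frac{2|V|\tau}W .$$

By (2) these changes sum to at most $C\tau$. The claim follows from $\Phi(f^\lambda)=1-\mathbb E\sum_{v\ne\hat v}f^\lambda_v(G)[v\notin\pi(Y)]$. □

### 4.4. Calibration

We answer the second question in a form that also covers approximate calibration. Write $P(x)=\sum_{j<k}p_jx^j$ and $\omega_u=d_uG_u/W$. Define

$$\beta=\max_{0\le j<k}\ \sum_{v,u_1,\dots,u_j\ne\hat v}\mathbb E\Big[\omega_v\omega_{u_1}\cdots\omega_{u_j}\,\big|\Pr(v\in\pi(Y)\mid G_v,G_{u_1},\dots,G_{u_j})-G_v\big|\Big].$$

By (2) the weights sum to at most 1, so $\beta$ is a weighted average of calibration gaps. It is zero when $g$ is $k$-wise calibrated.

**Lemma 4.5.** *For all $\lambda\ge0$,*

$$|\Phi(f^\lambda)-\hat\Phi(f^\lambda)|\le\beta\sum_j|p_j|,\qquad|R(f^\lambda)-\hat R(f^\lambda)|\le r_{\max}\,\beta\sum_j|p_j| .$$

*Proof.* The root is always correct and $G_{\hat v}=1$, so

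$$\Phi(f^\lambda)-\hat\Phi(f^\lambda)=\sum_{v\ne\hat v}\mathbb E\big[f^\lambda_v(G)\,([v\in\pi(Y)]-G_v)\big]. \tag{6}$$

Expanding the powers of $T$ in (3) gives

$$f^\lambda_v(G)=\sum_{j<k}p_j\sum_{u_1,\dots,u_j\ne\hat v}\ \frac1{W^{j+1}}\int_{J_v}\prod_{i=1}^j\big|J_{u_i}\cap(t,\infty)\big|\,dt .$$

The interval $J_u$ depends on $G$ only through $G_u$. So each term of the inner sum is a function of $G_v,G_{u_1},\dots,G_{u_j}$, and it lies between $0$ and $\omega_v\omega_{u_1}\cdots\omega_{u_j}$. Substitute into (6) and condition each term on these coordinates. This proves the first bound. For the second, each summand in (6) carries an extra factor $r_v$. □

### 4.5. Complete algorithm

The algorithm uses only the distribution of $G$, and so needs no labels.

> **Algorithm 1. Nearly infallible classification from $k$-wise calibration**
>
> 1. If $\hat\Phi(f^0)\ge1-\epsilon$, return $f^0$.
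> 2. Otherwise bisect $[\lambda_-,\lambda_+]=[0,\bar\lambda]$, maintaining $\hat\Phi(f^{\lambda_-})<1-\epsilon\le\hat\Phi(f^{\lambda_+})$.
> 3. Return $f^{\lambda_+}$.

We can now state our main result.

**Theorem 4.6.** *Let $g$ be $k$-wise calibrated. For every hierarchy, reward and $\epsilon\in(0,1)$, there is $\lambda^\dagger\in[0,\bar\lambda]$ with*

$$\Phi(f^{\lambda^\dagger})\ge1-\epsilon,\qquad R(f^{\lambda^\dagger})\ \ge\ R^*-Wx_k\ \ge\ R^*-\frac{\pi^2\,w\,r_{\max}}{(k+1)^2}.$$

*After $i$ bisection steps, the output of Algorithm 1 is feasible for OP1 and has reward at least $R^*-Wx_k-C\bar\lambda^22^{-i}$.*

*Proof.* By Lemma 4.5, the true and nominal quantities agree for every $f^\lambda$. If step 1 returns, apply Lemma 4.3 with $\lambda^\dagger=0$.

Otherwise Lemma 4.3 shows that the invariant of step 2 holds initially. After $i$ steps, Theorem 4.4 gives

$$0\le\Phi(f^{\lambda_+})-1+\epsilon\le C\bar\lambda2^{-i}.$$

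It also gives $\Phi(f^{\lambda^\dagger})=1-\epsilon$ at the common limit $\lambda^\dagger$ of the two endpoints. Both reward bounds now follow from Lemma 4.3. □

### 4.6. Condition for exact optimality

On shallow hierarchies a moderate $k$ removes the loss entirely. Let

$$h=\max_y|\pi(y)|-1,\qquad\theta=\min_{q\in\Delta}\max_v\frac{r_vq_v}{r_{\max}},$$

and suppose $\theta>0$. For information gain on the complete $b$-ary tree of height $h$, some child of the root has probability at least $1/b$. Hence $\theta\ge1/(bh)$ and $h/\theta\le bh^2$.

**Theorem 4.7.** *If $g$ is $k$-wise calibrated with $k\ge\lfloor h/\theta\rfloor$, then a mixture of at most two deterministic rules has $\Phi\ge1-\epsilon$ and $R=R^*$.*

*Proof.* We first solve OP2 by the usual Neyman–Pearson randomization. The right side of (5) is continuous and convex in $\lambda$, and is at least $\lambda\epsilon$. So it has a minimizer $\lambda\ge0$. Let $f^+$ and $f^-$ maximize the score at this $\lambda$. They break ties toward the largest and the smallest $q_v$ respectively, and then by a fixed order.

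By dominated convergence, the right derivative at $\lambda$ is $\hat\Phi(f^+)-1+\epsilon\ge0$. If $\lambda=0$, take $f^+$. If $\lambda>0$, the left derivative is $\hat\Phi(f^-)-1+\epsilon\le0$, and we take the mixture with $\hat\Phi=1-\epsilon$. In both cases the rule is nominally feasible and attains the bound (5).

It remains to show that the true and nominal quantities agree for $f^\pm$. Call $v$ *heavy* if $q_v\ge\theta$. A node $u$ with $r_uq_u\ge\theta r_{\max}$ is heavy, so $s^*_\lambda(q)\ge\theta(r_{\max}+\lambda)$. Hence every maximizer is heavy. Since $\sum_{v\ne\hat v}q_v\le h$, at most $k$ non-root nodes are heavy.

Write $u\succ v$ if the rule ranks $u$ above $v$. This depends only on $q_u$ and $q_v$. For $v\ne\hat v$,

$$f^\pm_v(q)=[v\text{ heavy},\ v\succ\hat v]\prod_{u\ne v,\hat v}\big(1-[u\text{ heavy},\ u\succ v]\big).$$

Expand the product. Terms involving more than $k$ non-root nodes vanish on $\Delta$. Each remaining term depends on at most $k$ coordinates, one of which is $q_v$. By $k$-wise calibration it contributes zero to (6), and likewise to the reward difference. □

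## 5. Lower Bounds

We build classifiers that favor a random set of otherwise tied nodes. Their bias depends on the size of this set, which no $k$ nodes can detect. Throughout, $D=2k+1$. The first lemma is the dual form of the argument in [15].

**Lemma 5.1.** *If $N>D$, there is $\sigma:\{0,\dots,N\}\to\mathbb R$ with $\sum_{m\ge1}|\sigma(m)|=1$ and $0<\sigma(0)\le1$, such that $\sum_{m\ge0}\sigma(m)p(m)=0$ for all polynomials $p$ of degree at most $D$. If $N>4D^2$, we can have $\sigma(0)>1/2$.*

*Proof.* In the maximum norm on $\{1,\dots,N\}$, let $\eta\le1$ be the distance from the constant 1 to the polynomials of degree at most $D$ that vanish at 0. Since $N>D$, we have $\eta>0$. Linear programming duality gives $\sigma$ on $\{1,\dots,N\}$ with $\ell_1$ norm 1 and sum $-\eta$, orthogonal to those polynomials. Setting $\sigma(0)=\eta$ makes it orthogonal to constants too.

Suppose $\eta\le1/2$. Then some $p$ of degree at most $D$ has $p(0)=1$ and $|p|\le1/2$ on $\{1,\dots,N\}$. Let $B=\max_{[0,N]}|p'|\ge1/2$. On $[0,N]$ we have $|p-1/4|\le3/4+B/2\le2B$. Markov's inequality for polynomials gives $B\le(2D^2/N)\max_{[0,N]}|p-1/4|$, so $N\le4D^2$. □

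A *tie system* of size $N$ at $\lambda$, with gain $\delta>0$, consists of $q^\circ\in\Delta$, zero-sum vectors $e_1,\dots,e_N$ on $\mathcal Y$, nodes $v_1,\dots,v_N$ and a number $s^\circ$ such that:

1. For each node $v$, at most two indices $i$ have $(e_i)_v\ne0$.
2. For each $\alpha\in[0,2]^N$, the vector $q^\circ+\sum_i\alpha_ie_i$ lies in $\Delta$. Under it, $v_i$ has score $s^\circ+\delta\alpha_i$, and all other nodes have score at most $s^\circ$.

Given a law $\nu$ on $\{0,\dots,N\}$, draw $m\sim\nu$ and let the input $X=\xi\in\{0,1\}^N$ be uniform among vectors with $m$ ones. Put $G=q^\circ+\sum_i\xi_ie_i$, and call $v_i$ *marked* if $\xi_i=1$. Let $Q(\xi)$ be the true law of $Y$ given $\xi$.

**Lemma 5.2.** *If $\nu(m)(Q-G)=\sigma(m)F(\xi)$ for all $\xi$, where $F$ is affine, then $g$ is $k$-wise calibrated.*

*Proof.* Let $\varphi$ be a function of $k$ node probabilities. By property 1 it depends on at most $2k$ bits of $\xi$. So $F_v(\xi)\varphi$ is a multilinear polynomial of degree at most $D$. Given $m$, a product of $j$ distinct bits has mean $\binom mj/\binom Nj$. Hence $p(m)=\mathbb E[F_v\varphi\mid m]$ is a polynomial of degree at most $D$, and

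$$\mathbb E\big[([v\in\pi(Y)]-G_v)\varphi\big]=\sum_m\sigma(m)p(m)=0.\qquad\square$$

**Lemma 5.3.** *A tie system of size $N>D$ yields a $k$-wise calibrated classifier for which $s^*_\lambda(G)=s^\circ+\delta$ always, while every classifier of $X$ has*

$$R+\lambda\Phi\le s^\circ+\delta-\delta\sigma(0).$$

*Proof.* Take $\nu(0)=0$, $\nu(m)=|\sigma(m)|$ for $m\ge1$, and

$$Q=q^\circ+(1+\operatorname{sign}\sigma(m))\sum_i\xi_ie_i .$$

Lemma 5.2 applies with $F(\xi)=\sum_i\xi_ie_i$, which vanishes when $m=0$. The largest score under $Q$ is $s^\circ+\delta(1+\operatorname{sign}\sigma(m))$. Finally, $\mathbb E\operatorname{sign}\sigma(m)=\sum_{m\ge1}\sigma(m)=-\sigma(0)$. □

We now show that the rate in Theorem 4.6 is optimal in both $k$ and $w$.

**Theorem 5.4.** *Let $k,w\ge1$ and $0<\epsilon\le1/(5w)$. There are a hierarchy of width $w$, a reward and a $k$-wise calibrated $g$ such that every classifier of $X$ with $\Phi\ge1-\epsilon$ has*

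$$R\le R^*-\frac{r_{\max}}{608}\min\Big(1,\frac w{k^2}\Big).$$

*For $w=1$, the hierarchy is a complete binary tree and the reward is information gain.*

*Proof.* Scale rewards so that $r_{\max}=1$, and let $n=2+\lfloor4D^2/w\rfloor$.

*The hierarchy.* The root has reward 0. From it descend $w$ paths $v_{a,1},\dots,v_{a,n}$, where $v_{a,j}$ has reward $j/n$. There are special leaves $y_0$ and $y_{a,j}$, and $v_{a,j}$ covers all of them except $y_{a,1},\dots,y_{a,j}$. Every other non-root node covers at most one special leaf.

For $w=1$, use the complete binary tree of height $n$, with $y_0=v_{1,n}$ and with $y_{1,j}$ a leaf in the subtree of the sibling of $v_{1,j}$. For $w\ge2$, attach the special leaves, with reward 1, directly to the paths and the root as required.

*The tie system.* For $\lambda\ge w$, put

$$q^\circ_{y_{a,j}}=\frac\lambda{\lambda+(j-1)/n}-\frac\lambda{\lambda+j/n}\ \ge\ \frac1{4n\lambda},\qquad q^\circ_{y_0}=1-\frac w{\lambda+1}.$$

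The root and all path nodes then have score $s^\circ=\lambda$. Let $\delta=1/(8n)$. For $j<n$, let $e_{a,j}$ move mass $\delta/(\lambda+j/n)$ from $y_{a,j}$ to $y_{a,j+1}$. This raises the score of $v_{a,j}$ by $\delta$ and changes no other path node. Each special leaf is touched by at most two of these vectors, so property 1 holds.

With coefficients in $[0,2]$, a leaf loses at most $2\delta/\lambda=1/(4n\lambda)$, so all masses stay nonnegative. A node off the paths has probability at most $\lambda/(\lambda+1)$ if it covers $y_0$, and at most $1/(\lambda+1)$ otherwise. Its score is thus at most $\lambda$. We have a tie system of size $N=w(n-1)>4D^2$, and we apply Lemma 5.3.

*The multiplier.* Predicting a uniformly random marked node has nominal error

$$\frac1{n-1}\sum_{j=1}^{n-1}\frac{j/n-\delta}{\lambda+j/n}.$$

This is continuous in $\lambda$ and tends to 0 as $\lambda\to\infty$. At $\lambda=w$ it is at least $(7/16)/(w+1)>1/(5w)$. Choose $\lambda\ge w$ so that it equals $\epsilon$. Then $R^*\ge s^\circ+\delta-\lambda(1-\epsilon)$.

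By Lemma 5.3, every classifier with $\Phi\ge1-\epsilon$ has $R\le R^*-\delta\sigma(0)\le R^*-1/(16n)$. Since $D\le3k$, we have $n\le38\max(1,k^2/w)$. □

A variant shows why the exact maximizer of [1] had to be replaced.

**Theorem 5.5.** *Let $k\ge1$ and $0<\epsilon<1/4$. On some complete binary tree with information gain, there is a $k$-wise calibrated $g$ for which every optimal solution of OP2 has true error at least $\sqrt\epsilon/8$.*

*Proof.* Put $c=\sqrt\epsilon$, $\lambda=1/c-1>1$ and $N=4D^2+1$. Take the construction above with $w=1$, dropping the index $a$, but choose the height $n\ge N+2$ so large that $(N+1)/(n\lambda)\le\epsilon/2$. Keep only $e_1,\dots,e_N$. Gather the mass of $y_{N+2},\dots,y_n$ on the leaf $z=y_{N+2}$. This is still a tie system. The leaf $y_0$ has mass $1-c$, and $z$ has mass at least $c-\epsilon/2\ge c/2$.

Let $\nu(0)=c$ and $\nu(m)=(1-c)|\sigma(m)|$ for $m\ge1$. Obtain $Q$ from $G$ by moving the signed mass $c(1-c)\sigma(m)/(2\nu(m))$ from $y_0$ to $z$. This mass is $\pm c/2$ for $m\ge1$, and $(1-c)\sigma(0)/2$ for $m=0$. So $Q\in\Delta$, and Lemma 5.2 applies with constant $F$. When $m=0$, the prediction $y_0$ is wrong with probability $c+(1-c)\sigma(0)/2\ge1/4$.

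When $m\ge1$, the nominal maximizers at $\lambda$ are the marked nodes. When $m=0$, they are the root, $v_1,\dots,v_{N+1}$ and $y_0$. All maximizers except $y_0$ have nominal error at most $\epsilon/2$. A maximizing rule that picks the root at $m=0$ therefore has nominal error at most $\epsilon/2$, and one that picks $y_0$ has nominal error at least $c^2=\epsilon$. A mixture has nominal error exactly $\epsilon$, so (5) is an equality at $\lambda>0$.

Consequently, every optimal solution of OP2 picks a maximizer almost surely and has nominal error exactly $\epsilon$. It must predict $y_0$ with probability at least $(\epsilon/2)/c=c/2$, and it does so only when $m=0$. Its true error is at least $c/8$. □

Finally, the order $bh^2$ in Theorem 4.7 is optimal.

**Theorem 5.6.** *Consider information gain on the complete $b$-ary tree of height $h\ge3$. If $1\le k\le bh^2/27$, then for every $\epsilon\in(0,1)$ there is a $k$-wise calibrated $g$ for which every classifier of $X$ has $R<R^*$.*

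*Proof.* Scale rewards so that a node at depth $j$ earns $j$. We build a tie system at $\lambda=0$ with unnormalized masses.

Let $j_0=\lceil h/2\rceil$, and let $n$ be the power of two in $(j_0/2,j_0]$. From each child of the root, branch in two for $\log_2n\le j_0-1$ levels, then descend without branching to depth $j_0$. Give each of the $bn$ nodes reached mass $1/j_0$. A node at depth $1\le i\le j_0$ then has mass at most $\max(1,n/2^{i-1})/j_0\le1/i$, and hence score at most 1.

Extend each node reached to a path $u_{j_0},\dots,u_h$. Put mass $1/h$ on $z_h=u_h$. For $j_0\le j<h$, put mass $1/(j(j+1))$ on a leaf $z_j$ in the subtree of another child of $u_j$. Each $u_j$ has mass $1/j$ and score 1. The nodes hanging off these paths have score at most $h/(j_0(j_0+1))\le2/3$.

For each path and each $j_0<j\le h$, take the vector that moves mass $\delta/j$ from $z_{j-1}$ to $z_j$. It raises the score of $u_j$ by $\delta$. Otherwise it changes only hanging nodes, each of which is changed by at most two such vectors. For small $\delta$, normalizing gives a tie system of size

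$$N=bn\lfloor h/2\rfloor>b(h^2-1)/8\ge bh^2/9\ge3k\ge D .$$

With probability $\epsilon$, draw the example as in Lemma 5.3. Otherwise use a separate input on which $G$ and $Q$ are the same point mass. The identities $\mathbb E[([v\in\pi(Y)]-G_v)\varphi]=0$ survive this mixture, so $g$ is $k$-wise calibrated. The nominal maximizer at $\lambda=0$ has nominal error at most $\epsilon$, so $R^*=\mathbb E\,s^*_0(G)$. By Lemma 5.3 and $\sigma(0)>0$, every classifier earns strictly less. □

## 6. Conclusion and Future work

Near infallibility needs neither a density nor joint calibration. Calibration of order $k$ preserves the error guarantee, and its worst-case cost in reward is $\Theta(r_{\max}\min(1,w/k^2))$.

As in [1], our statements concern population quantities. The bound for approximate calibration in Lemma 4.5 involves the coefficients of $P$, which grow quickly with $k$. It remains open to find the best choice of $k$ for a finite calibration set, and to determine the sharp constant in the $1/k^2$ rate.
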